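# On Approximating the 2-Catalog Segmentation Problem Beyond One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 2-Catalog Segmentation when each catalog holds a fraction $\delta\le 1/2$ of the items. We give a randomized polynomial time algorithm with performance guarantee $\frac12+c\sqrt{\delta\ln(1/\delta)}$, where $c>0$ is an absolute constant. For every fixed rational $\delta$, we show that $\frac12+4\sqrt{\delta\ln(1/\delta)}$ cannot be achieved unless NP has randomized subexponential time algorithms. Under the same assumption, $.943$ cannot be achieved for $\delta=1/2$. All results hold for both the joint and the disjoint version. The hardness results rest on a new quasi-random PCP.

**Keywords:** 2-Catalog Segmentation, Semidefinite Programming, Quasi-random PCP.

## 1 Introduction

An instance of the 2-Catalog Segmentation problem consists of a set $A$ of $n$ items, a set $B$ of customers, a set $S_j\subseteq A$ for each $j\in B$, and an integer $k$. The task is to choose two catalogs $A_1,A_2\subseteq A$ of size $k$ that maximize
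$$\sum_{j\in B}\max\{|S_j\cap A_1|,|S_j\cap A_2|\}.$$

Equivalently, join each $j$ to the items of $S_j$, and let $w(X,Y)$ count the edges between $X$ and $Y$. We then maximize $w(A_1,B_1)+w(A_2,B_2)$ over the catalogs and over partitions $B=B_1\cup B_2$. We write (2-CSP$_\delta$) for the case $k=\delta n$, where $\delta\le1/2$. Disjoint (2-CSP$_\delta$) has the extra requirement $A_1\cap A_2=\emptyset$.

Kleinberg, Papadimitriou and Raghavan [15] introduced the problem. They observed that the $k$ most popular items give a $\frac12$-approximation, and asked whether this can be improved. For $\delta=1/2$, Dodis, Guruswami and Khanna [6] obtained $0.56$, and $0.65$ in the disjoint case. Xu, Ye and Zhang [20] raised these ratios to $0.63$ and $0.73$. Further improvements appear in [21, 22], and [21] beats $\frac12$ for $\delta\ge1/3$. We know of no earlier guarantee above $\frac12$ for small $\delta$.

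On the hardness side, Feige [7] ruled out an approximation scheme under a hypothesis on random 3SAT. Saket [18] did so under the worst-case assumption
$$\mathrm{NP}\not\subseteq\bigcap_{\zeta>0}\mathrm{BPTIME}(2^{N^\zeta}).\tag{1}$$
According to [20], a manuscript of Asodi and Safra [2] shows that the ratio $\frac12+\epsilon$ is NP-hard when $k$ is unrestricted. We have not seen that manuscript and do not use it. The reported statement gives no dependence on $\delta$.

In this paper we determine, up to a constant factor, how much can be gained over $\frac12$. Assuming (1), the best ratio achievable in randomized polynomial time for fixed rational $\delta$ is
$$\frac12+\Theta\Big(\sqrt{\delta\ln(1/\delta)}\Big)$$
in both versions (Theorems 1 and 3). Also assuming (1), the best ratio for $\delta=1/2$ is below $0.943$. Our algorithm does not improve the known ratios at $\delta=1/2$, and our reduction does not prove NP-hardness.

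The main tool is a probabilistically checkable proof (PCP) of subexponential size that reads $D=2^t$ bits (Theorem 2). For a correct proof, the bits are close to the table of a random affine function on $\mathbb F_2^t$. For an unsatisfiable formula and *any* proof, they are close to $D$ independent, identically distributed bits.

Quasi-random PCPs are due to Khot [12] and were developed in [18, 13, 11]. In Khot's PCP, a correct proof makes the all-zero answer about twice as likely as $2^{-D}$. In ours, that answer has probability about $1/(2D)$, which is what the tight bound requires. Tests based on tables of linear functions were analyzed by Samorodnitsky and Trevisan [19], using Gowers norms, and by Chan [5]. Their soundness relies on negated variables, which a catalog instance cannot express.

Sections 2 and 3 give the algorithm. Sections 4 and 5 construct the PCP, and Section 6 applies it.

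## 2 SDP relaxation for the top-$k$ norm

For $X\in\mathbb R^n$, let $\|X\|_{(k)}$ be the sum of the $k$ largest numbers $|X_i|$. Let $M$ be a matrix with $n$ rows, each of $\ell_1$-norm at most 1. The following semidefinite program (SDP) relaxes the maximization of $\|My\|_{(k)}$ over sign vectors $y$:
$$\begin{array}{ll}\text{Maximize}&\sum_{i,j}M_{ij}\langle z_i,v_j\rangle\\ \text{subject to}&\|v_j\|^2=1,\quad \|z_i\|^2\le x_i,\quad |\langle z_i,v_j\rangle|\le x_i,\\ &\delta\le x_i\le1,\quad\sum_ix_i\le2k.\end{array}\tag{2}$$
Indeed, take $v_j=y_j$. On the top $k$ rows take $z_i=\mathrm{sign}(My)_i$ and $x_i=1$, and elsewhere take $z_i=0$ and $x_i=\delta$.

Put $\ell(x)=2+\ln(1/x)$, $\eta=\frac1{10}\sqrt{\delta\ell(\delta)}$ and $\tau=\eta/100$. We use the hyperplane rounding of [8]. As in [14], a logarithmic factor is gained from the Gaussian tail.

1. **SDP Solving:** Solve (2) to within $k/20$ of its optimum.
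2. **Randomized Rounding:** Draw a standard Gaussian vector $g$ and set $y_j=\mathrm{sign}\langle g,v_j\rangle$.
3. **Repetition:** Run Step 2 $\lceil200n/(\eta\delta)\rceil$ times and keep the best $y$. ■

**Lemma 1** *If $\max_y\|My\|_{(k)}\ge k/4$, then with probability at least $1-e^{-n}$ the output satisfies $\|My\|_{(k)}\ge\tau k$.*

*Proof.* Write $X(g)=My$ and $h_i=\eta z_i/x_i$. For $s=\langle h_i,v_j\rangle$ we have $|s|\le\eta$, and $\mathrm E\,\mathrm{sign}\langle g+h_i,v_j\rangle$ is within $\sqrt{2/\pi}\,|s|^3/6$ of $\sqrt{2/\pi}\,s$. The SDP solution has value at least $k/5$, and $\eta<0.12$. Hence
$$\sum_ix_i\,\mathrm E\,X_i(g+h_i)\ge\sqrt{2/\pi}\,\big(\eta k/5-\eta^3k/3\big)\ge\eta k/7.\tag{3}$$

The density of $g+h_i$ relative to $g$ is $\Lambda_i(g)=\exp(\langle h_i,g\rangle-\|h_i\|^2/2)$. Since $x\ell(x)^2$ increases on $(0,1]$,
$$\|h_i\|^2\le\frac{\eta^2}{x_i}\le\frac{\ell(x_i)^2}{100\,\ell(\delta)}\le\ell(x_i).$$
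It follows that
$$\Pr[\Lambda_i(g+h_i)>e^2/x_i]\le\Pr[\langle h_i,g\rangle>\ell(x_i)/2]\le e^{-12\ell(\delta)}\le\eta/1000.$$
We use $X_i\le\tau+(|X_i|-\tau)_+$ and $|X_i|\le1$ in (3), and change measure where $\Lambda_i\le e^2/x_i$. This gives
$$\eta k/7\le2\tau k+\eta k/500+e^2\,\mathrm E\sum_i(|X_i(g)|-\tau)_+.$$

The last sum is always at most $n$. It is at most $\tau k$ when $\|X\|_{(k)}<\tau k$, because fewer than $k$ entries then exceed $\tau$ in absolute value. So each run succeeds with probability at least $\eta\delta/200$. ■

## 3 Approximation for (2-CSP$_\delta$)

Let $d_1\ge\dots\ge d_n$ be the degrees of the items. Put $w_0=d_1+\dots+d_k$, $\Delta=d_k$ and $\gamma=\tau/100$. Encode $(B_1,B_2)$ by $y\in\{\pm1\}^B$, and let $s_i(y)$ be the sum of $y$ over the neighbors of $i$. The objective is
$$\frac12\sum_{i\in A_1}(d_i+s_i)+\frac12\sum_{i\in A_2}(d_i-s_i).\tag{4}$$
Following [6, 20], we return the better of two solutions.

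**Algorithm 1.** Take $A_1=\{1,\dots,k\}$, $A_2=\{k+1,\dots,2k\}$ and $B_1=B$. This has value $w_0$. It is optimal if $\Delta=0$, so assume $\Delta>0$.

**Algorithm 2.** Let $I=\{i: i\le2k\text{ or }d_i\ge(1-16\gamma)\Delta\}$. Let $a_i(y)=s_i(y)/\max\{d_i,\Delta\}$, and let $\bar a(y)$ be its average over $I$. Define $(My)_i=(a_i-\bar a)/2$ for $i\in I$, and $(My)_i=0$ otherwise. Compute $y$ as in Section 2. Sort $I$ by decreasing $a_i(y)$, and let $A_1$ and $A_2$ be the first and the last $k$ items.

Both solutions are disjoint. It therefore suffices to compare them with the joint optimum $w^{OPT}$, which is at most $2w_0$.

**Lemma 2** *If $w^{OPT}>(2-\gamma)w_0$, then with probability at least $1-e^{-n}$ Algorithm 2 has value at least $(1+5\gamma)w_0$.*

*Proof.* No edge is counted twice, so $w^{OPT}\le d_1+\dots+d_{2k}\le w_0+k\Delta$. Hence $k\Delta\ge(1-\gamma)w_0$, and
$$\sum_i(d_i-\Delta)_+\le\gamma w_0,\qquad\sum_{i\le2k}(\Delta-d_i)_+\le\gamma w_0\le2\gamma k\Delta.\tag{5}$$
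Note also that $|s_i-\Delta a_i|\le(d_i-\Delta)_+$.

Let $(A_1^*,A_2^*,y^*)$ be optimal. Each catalog contributes at least $(1-\gamma)w_0$. Thus $\sum_{A_1^*}s_i(y^*)\ge(1-2\gamma)w_0$, and so $\sum_{A_1^*}a_i(y^*)\ge(1-3\gamma)k$. Moreover,
$$\sum_{A_1^*}(\Delta-d_i)_+\le w_0-\sum_{A_1^*}d_i\le2\gamma k\Delta,$$
so at most $k/8$ items of $A_1^*$ lie outside $I$. Therefore $\sum_{A_1^*\cap I}a_i(y^*)\ge k/2$, and likewise $\sum_{A_2^*\cap I}a_i(y^*)\le-k/2$. Whatever the sign of $\bar a(y^*)$, we get $\|My^*\|_{(k)}\ge k/4$.

By Lemma 1, with the stated probability $X=My$ has $\|X\|_{(k)}\ge\tau k$. By symmetry, assume that some set of at most $k$ entries in $I$ has sum at least $\tau k/2$. The entries in $I$ sum to zero, and $|I|\ge2k$. Completing this set at random to $k$ entries of $I$ therefore keeps at least half of its sum in expectation. Hence $\sum_{A_1}X_i\ge\tau k/4$, while $\sum_{A_2}X_i\le0$. This means $\sum_{A_1}a_i-\sum_{A_2}a_i\ge\tau k/2$.

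By (4) and (5), the value is at least
$$k\Delta(1-16\gamma)+\tau k\Delta/4-\gamma w_0\ge(1+7\gamma)k\Delta\ge(1+5\gamma)w_0.\quad■$$

If the hypothesis of Lemma 2 fails, Algorithm 1 has ratio at least $1/(2-\gamma)\ge\frac12+\gamma/4$. We conclude:

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $1\le k\le n/2$ and $\delta=k/n$, both (2-CSP$_\delta$) and Disjoint (2-CSP$_\delta$) can be approximated within $\frac12+c\sqrt{\delta\ln(1/\delta)}$ in randomized polynomial time. The polynomial does not depend on $\delta$.*

## 4 A locally testable set of vectors

Like Khot [12], we start from the minimum distance of a code.

**Lemma 3** *For every $\rho>0$, a 3SAT formula can be mapped in polynomial time to a list $\mathcal E$ of vectors in $G=\mathbb F_2^m$, with $m$ a power of two, so that a uniform $\xi\in\mathcal E$ has the following properties.*

- *If the formula is satisfiable, some linear $x:G\to\mathbb F_2$ has $0<\Pr[x(\xi)=1]\le\rho$.*
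- *Otherwise, every nonzero linear $x$ has $\Pr[x(\xi)=1]\ge0.3$.*

*Proof.* Austrin and Khot [3] give a deterministic reduction from SAT that creates a constant-factor gap in the minimum distance of a binary linear code, with relative distance bounded below by a constant. Minimum distance is multiplicative under tensor products. A fixed tensor power thus has relative distance at most $\rho\omega$ in the satisfiable case and at least $\omega$ otherwise, where $\omega\le1$ is known and bounded away from zero.

Let $\xi$ be the sum of $\lceil1/\omega\rceil$ random columns of a full-rank generator matrix, each multiplied by a random bit. If the codeword of $x$ has relative weight $u$, then $\mathrm E(-1)^{x(\xi)}=(1-u)^{\lceil1/\omega\rceil}$. This gives both properties.

To reach a power of two, append to $\xi$ a prefix of an independent copy. In the satisfiable case, extend $x$ by zero. In the other case the two expectations multiply, so their product stays in $[0,1/e]$. ■

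Fix a constant $\kappa$ and put $K=2\kappa$. Write $G=G_1\otimes\dots\otimes G_\kappa$ with $\dim G_i\le2m^{1/\kappa}$. Index the list as $\xi_a$, $a\in[m']^\kappa$, where $m'=\lceil|\mathcal E|^{1/\kappa}\rceil$ and unused indices get the zero vector. For $u_i\in\mathbb F_2^{m'}$ and square matrices $M_i$ acting on $G_i$, define
$$T(u)=\sum_au_1[a_1]\cdots u_\kappa[a_\kappa]\,\xi_a,\qquad\pi(u,M)=(M_1\otimes\dots\otimes M_\kappa)\,T(u).$$
The map $\pi$ is linear in each of its $K$ arguments. We call its values *atoms*, and always record an atom together with its arguments. Every $\xi_a$ is an atom.

Below, *bounded* means bounded independently of the formula. The next lemma plays the role that the sum-check protocol [16] plays in [12].

**Lemma 4** *There is $\eta_0=\eta_0(\kappa)\in(0,1)$ with the following property. Any bounded list of atoms can be extended at random to a bounded list, with span $W$, so that the following holds for unsatisfiable formulas. If $\psi:G\to\mathbb F_2$ is linear on $W$ with probability at least $1-\eta_0$, then either $\psi$ vanishes on the span of the original list, or $\Pr[\psi(\xi)=1]\ge1/4$.*

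*Proof.* For an argument tuple $w$, a *cube at $w$* consists of the tuples $w+\sum_i\omega_ir_i$, $\omega\in\{0,1\}^{K+1}$, where the $r_i$ are independent uniform tuples. Every polynomial of degree at most $K$, including $\pi$, sums to zero over a cube. We add the values of $\pi$ on cubes at the following tuples:

(a) a uniform tuple;

(b) the tuple of each original atom;

(c) the tuple of a random $\xi$;

(d) the tuple $(u,pq^T):=(u,p_1q_1^T,\dots,p_\kappa q_\kappa^T)$, for uniform $u$ and uniform $p_i,q_i\in G_i$.

For each of the $K$ positions we also add the atoms of three tuples. These have independent uniform $r,r'$ and their sum $r+r'$ in that position, and common uniform entries elsewhere. Constants in $O(\cdot)$ below depend only on $\kappa$.

We use the Reed–Muller test [1, 4]. It states that an $\mathbb F_2$-valued function whose sum over a cube at a uniform point is nonzero with sufficiently small probability $\eta_0$ is $O(\eta_0)$-close to a polynomial of degree at most $K$. By (a), $\psi\circ\pi$ is $O(\eta_0)$-close to such a polynomial $F$.

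A nonzero polynomial function of degree $d$ over $\mathbb F_2$ is nonzero with probability at least $2^{-d}$. For small $\eta_0$, the triples therefore force $F$ to be multilinear. All points of a cube other than its base are uniform. Hence, for each tuple $w$ in (b)–(d),
$$\Pr[\psi(\pi(w))\ne F(w)]=O(\eta_0).\tag{6}$$

Write $\otimes p=p_1\otimes\dots\otimes p_\kappa$. Then $\pi(u,pq^T)=\sigma(u,q)\,(\otimes p)$, where $\sigma(u,q)=\langle\otimes q,T(u)\rangle$ is a nonzero multilinear form. Since $\psi(0)=0$, (6) gives
$$F(u,pq^T)=\sigma(u,q)\,\psi(\otimes p)$$
with probability $1-O(\eta_0)$. As $\Pr[\sigma=1]\ge2^{-K}$, we can fix $(u^0,q^0)$ with $\sigma=1$ for which this holds for a $1-O(\eta_0)$ fraction of the $p$.

Define a linear $x:G\to\mathbb F_2$ by $x(\otimes p)=F(u^0,p(q^0)^T)$. Then $F(u,pq^T)=x(\pi(u,pq^T))$ with probability $1-O(\eta_0)$. Both sides are multilinear in $(u,p,q)$, so they are identical. Rank-one matrices span all matrices, so $F=x\circ\pi$.

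By (6), $\psi$ equals $x$ on each original atom, and hence on their span. Also $\Pr[\psi(\xi)\ne x(\xi)]\le0.05$. The two alternatives now correspond to $x=0$ and, by Lemma 3, to $x\ne0$. ■

## 5 A quasi-random PCP

Fix $t\ge2$ and put $D=2^t$. The queries will be the values of a random map $\mathbb F_2^t\to G$. We first show that, for an unsatisfiable formula, a suitable random affine map hides a little independent noise (Lemma 6). We then show that a little noise suffices to make all the queries look independent (Lemma 8). No construction depends on whether the formula is satisfiable.

Call a random vector, coset or map *short* if it lies, or takes its values, in the span of a bounded list of atoms sampled with it. For $f:G\to\mathbb R$, put
$$\|f\|_*=\max_p\big(\mathrm E_\xi(f(p+\xi)-f(p))^2\big)^{1/2}.$$
This is a translation-invariant seminorm. For functions bounded by 1 it satisfies $\|ff'\|_*\le\|f\|_*+\|f'\|_*$.

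Let $g:G\to[-1,1]$, and let $C$ be a coset of a subspace containing the subspaces $H_1,\dots,H_d$. Define
$$\langle C;H_1,\dots,H_d\rangle=\mathop{\mathrm E}_{p\in C,\ h_i\in H_i}\ \prod_{\omega\in\{0,1\}^d}g\Big(p+\sum_i\omega_ih_i\Big).$$
For each $i$, this is a mean square of averages over cosets of $H_i$. So it is nonnegative, and it does not increase when $H_i$ is enlarged. For $C=c+H$, let $N_d(C)=\langle C;H,\dots,H\rangle$. This is the $2^d$-th power of the Gowers norm [10] of $g$ on $C$.

**Lemma 5** *Let $z$ be a short random vector, $\theta>0$ and $d\ge1$. There is a short random coset $C_d$ such that the following holds for unsatisfiable formulas. If $f:G\to[-1,1]$ has $\|f\|_*\le\theta$, and $g(p)=\frac12(f(p)-\mathrm Ef(p+z))$, then*
$$\mathrm E\,N_d(C_d)\le d\,4^d\theta^2.$$

*Proof.* Let $C_1$ be the span of independent copies $z_1,\dots,z_r$ of $z$. Then $\mathrm EN_1(C_1)=\mathrm E\,g(\sum b_jz_j)\,g(\sum b'_jz_j)$ for random bits $b_j,b_j'$. Condition on $b'$, and on $(b_j,z_j)$ for all $j$ with $b'_j=1$. The first argument is then a constant plus a binomial number of independent copies of $z$. Adding one more copy changes its law by $O(r^{-1/2})$ in total variation, on average over $b'$. So $\mathrm EN_1(C_1)\le\theta^2$ for large $r$.

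Now let $d\ge2$ and write $C_{d-1}=c+H$. Apply Lemma 4 to the atoms of this coset, obtaining $W$ with $|W|\le J$ for a constant $J$. Take $S$ independent copies $(c_j,H_j,W_j)$ of the whole triple, and uniform $a_j\in W_j$. Choose $s$ uniformly in $\{0,\dots,S-1\}$, and set
$$U=W_1+\dots+W_s,\qquad p=a_{s+2}+\dots+a_S,\qquad(c,H,W)=(c_{s+1},H_{s+1},W_{s+1}).$$
Define $C_d=p+c+U+H$. Note that $(c,H,W)$ is independent of $(p,U)$.

Let $e_j=\mathrm E\,N_d(a_{j+1}+\dots+a_S+W_1+\dots+W_j)$, which lies in $[0,1]$. For each fixed $s$, monotonicity gives
$$e_s\ge\mathrm E\langle p+U+W;\,U,U,U+W,\dots,U+W\rangle\ge\mathrm E\,N_d(p+U+W)=e_{s+1}.\tag{7}$$
So the two middle terms differ by at most $1/S$ on average over $s$.

For $h\in U^{d-2}$, $b\in W^{d-2}$ and each character $\chi$ of $U$, define functions on $G$ by
$$F(a)=\prod_{\omega\in\{0,1\}^{d-2}}g\Big(p+a+\sum_i\omega_i(h_i+b_i)\Big),\qquad\phi_\chi(a)=\mathop{\mathrm E}_{u\in U}F(a+u)\chi(u).$$
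By Fourier expansion on $U$, the difference of the middle terms in (7) is the expectation of
$$\sum_\chi\Big(\frac14\sum_{i=1}^4\phi_\chi(w_i)^4-\prod_{i=1}^4\phi_\chi(w_i)\Big),$$
where $h,b$ are uniform and $w_1,\dots,w_4\in W$ are uniform subject to having sum zero. Each bracket is nonnegative. Let $\Gamma_\chi$ be its maximum over the at most $J^3$ quadruples.

From now on, draw $b$ uniformly from $H^{d-2}$ instead. This costs a factor of at most $J^{d-2}$, so
$$\mathrm E\sum_\chi\Gamma_\chi\le J^{d+1}/S.\tag{8}$$

Condition on $p,U,h,b$ and on $c,H$ with their atoms. The function $\phi=\phi_\chi$ is now fixed, while $W$ is distributed as in Lemma 4. Let $\bar\Gamma=\mathrm E_W\Gamma_\chi$. For $a\in c+H$, the quadruple $(a,a,0,0)$ gives $(\phi(a)^2-\phi(0)^2)^2\le2\bar\Gamma$. Hence
$$\phi(a)^4\le2\phi(0)^4+4\bar\Gamma,\qquad\phi(0)^4\le2\phi(a)^4+4\bar\Gamma.\tag{9}$$

We next bound $\phi(0)^4$, and may assume it is nonzero. Put $\psi(a)=1$ if $\phi(a)\phi(0)\le0$, and $\psi(a)=0$ otherwise. If $\psi$ is not linear on $W$, some quadruple $(0,a,a',a+a')$ has a nonpositive product, and so $\Gamma_\chi\ge\phi(0)^4/4$. Lemma 4 leaves three cases.

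- $\psi$ fails to be linear on $W$ with probability above $\eta_0$. Then $\phi(0)^4\le4\bar\Gamma/\eta_0$.
- $\Pr[\psi(\xi)=1]\ge1/4$. Then $\phi(0)^4\le\phi(0)^2\le4\,\mathrm E_\xi(\phi(\xi)-\phi(0))^2$.
- $\phi$ has constant sign on $c+H$. Then (9) gives $\phi(0)^4\le2(\mathrm E_{c+H}\phi)^2+4\bar\Gamma$.

In every case, (9) yields
$$\mathrm E_{c+H}\,\phi^4\le4(\mathrm E_{c+H}\,\phi)^2+8\,\mathrm E_\xi(\phi(\xi)-\phi(0))^2+12\bar\Gamma/\eta_0.$$

Sum over $\chi$ and take expectations. The left side becomes $\mathrm E\langle C_d;U,U,U+H,\dots,U+H\rangle$, which is at least $\mathrm EN_d(C_d)$. By Parseval's identity and monotonicity, with $d-1$ directions,
$$\mathrm E\sum_\chi(\mathrm E_{c+H}\phi_\chi)^2=\mathrm E\langle C_d;H,U+H,\dots,U+H\rangle\le\mathrm E\mathop{\mathrm E}_{u\in U}N_{d-1}(p+u+c+H).$$
This is at most $(d-1)4^{d-1}\theta^2$, by induction applied to the translates $f(p+u+\cdot)$. Parseval's identity also gives
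$$\sum_\chi\mathrm E_\xi(\phi_\chi(\xi)-\phi_\chi(0))^2\le\|F\|_*^2\le4^{d-2}\theta^2.$$
By (8), the last term contributes at most $\theta^2$ once $S$ is a large constant. The total is at most $d4^d\theta^2$. ■

For random maps $X,X':\mathbb F_2^t\to G$, write $X\approx_\epsilon X'$ if
$$\Big|\mathrm E\prod_\alpha f_\alpha(X(\alpha))-\mathrm E\prod_\alpha f_\alpha(X'(\alpha))\Big|\le\epsilon\quad\text{for all }f_\alpha:G\to[-1,1].$$
In a sum of random maps, the summands are independent. Adding the same random map to both sides preserves $\approx_\epsilon$. We use the following notation.

- $X^{*n}$ is the sum of $n$ independent copies of $X$.
- $X^\perp$ has independent values with the same marginals as $X$.
- $[z]$ is the map whose values are independent copies of the random vector $z$.
- $\xi^\circ$ is $\xi$ times a random bit.

Call $X$ *regular* if all its values have the same law. Finally, for independent, identically distributed $a_0,\dots,a_n$ and $|f|\le1$,
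$$\mathrm{Var}\big(\mathrm E[f(a_0+\dots+a_n)\mid a_0]\big)\le\frac1{n+1}.\tag{10}$$
This holds because the centered projections of $f(a_0+\dots+a_n)$ onto the $n+1$ variables are orthogonal and have equal norms.

**Lemma 6** *For every $\epsilon>0$ there is $L$, depending only on $t$ and $\epsilon$, with the following property. For every short $z$ there is a short regular random affine map $X$ such that, for unsatisfiable formulas,*
$$X+[\xi^\circ]^{*L}\approx_\epsilon X+[\xi^\circ]^{*L}+[z].$$

*Proof.* Adding $[\xi^\circ]^{*L}$ replaces each $f_\alpha$ by its average $\tilde f_\alpha$ over $L$ copies of $\xi^\circ$. By (10), $\mathrm{Var}\,\tilde f_\alpha(p+\xi^\circ)\le1/L$ for every $p$. Comparing two independent copies of $\xi^\circ$ with different bits gives $\|\tilde f_\alpha\|_*^2\le\theta^2:=4/L$.

Let $X$ be a uniform affine map into the coset $C_t$ of Lemma 5. Given $C_t$, the Gowers–Cauchy–Schwarz inequality [10] bounds $|\mathrm E\prod_\alpha g_\alpha(X(\alpha))|$ by the product of the order-$t$ Gowers norms of the $g_\alpha$ on $C_t$. Replacing one $\tilde f_\alpha$ by its average over $z$ thus changes the expectation by at most $2(t4^t\theta^2)^{1/D}$. Make all $D$ replacements, and take $L$ large. ■

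We now need affine maps whose values are almost pairwise independent. We get them from the expansion of Grassmann graphs over a large field, in a spirit similar to [9].

Let $Q$ be a power of two. Extend $\pi$ to an $\mathbb F_Q$-multilinear map $\pi_Q$, and let $\mathcal V$ be the direct sum of its $K$ argument spaces. Write $v^i$ for the $i$-th component of $v\in\mathcal V$. Using the coordinatewise trace from $\mathbb F_Q$ to $\mathbb F_2$, define
$$P(v_1,\dots,v_K)=\mathrm{Tr}\sum_{\sigma\in S_K}\pi_Q\big(v_{\sigma(1)}^1,\dots,v_{\sigma(K)}^K\big)\in G.$$
The map $P$ is $\mathbb F_2$-multilinear, and it has three further properties.

- Each value of $P$ is a sum of boundedly many atoms. To see this, expand the arguments in a basis of $\mathbb F_Q$ over $\mathbb F_2$.
- Each atom is a value of $P$. Place its $i$-th argument in the $i$-th component of $v_i$, and scale $v_1$ by an element of trace 1.
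- $P$ is unchanged by $v_i\mapsto v_i+cv_K$ for $i<K$ and $c\in\mathbb F_Q$. Indeed, in characteristic two the sum over $\sigma$ vanishes when two arguments coincide.

Let $\nu$ be the value of $P$ at uniform arguments. Let $Z(\alpha)=P(v_1,\dots,v_{K-1},\Lambda(\alpha))$, where the $v_i$ are uniform and $\Lambda:\mathbb F_2^t\to\mathcal V$ is a uniform affine map. Then $Z$ is affine and $Z^\perp=[\nu]$.

**Lemma 7** *For all $n,r\ge1$, we have $Z^{*n}+[\nu]^{*r}\approx_\epsilon[\nu]^{*(n+r)}$ with $\epsilon=D4^D\sqrt{1/r+4/Q}$.*

*Proof.* We first show that, for $\alpha\ne\beta$ and any real functions $g,g'$ on $G$,
$$|\mathrm{Cov}(g(Z(\alpha)),g'(Z(\beta)))|\le\frac1Q\sqrt{\mathrm{Var}\,g(\nu)\,\mathrm{Var}\,g'(\nu)}.\tag{11}$$
Expand $g\circ P$ in the characters $(-1)^{\mathrm{Tr}\sum_i\langle\lambda_i,v_i\rangle}$. Averaging over $v_K$ keeps the frequencies with $\lambda_K=0$. A nonzero such frequency has some $\lambda_i\neq0$. By the third property of $P$, the $Q$ frequencies $(\lambda_1,\dots,\lambda_{K-1},c\lambda_i)$ have equal coefficients. These sets of frequencies are disjoint, so averaging keeps at most a $1/Q$ fraction of the variance. Since $\Lambda(\alpha)$ and $\Lambda(\beta)$ are independent, (11) follows by Cauchy–Schwarz.

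We now replace the copies of $Z$ one at a time, as in Lindeberg's method (compare [17]). Suppose $j\ge r$ copies of $[\nu]$ are present, and let $f_\alpha^j$ be the average of $f_\alpha$ over $j$ copies of $\nu$. Single out one remaining copy of $Z$, and condition on the sum $Y$ of the others. Put
$$g_\alpha=f^j_\alpha(Y(\alpha)+Z(\alpha))-f_\alpha^{j+1}(Y(\alpha)),\qquad V_\alpha=\mathrm E_Z\,g_\alpha^2,\qquad V=\max_\alpha V_\alpha.$$
Then $\mathrm E_Zg_\alpha=0$ and $|g_\alpha|\le2$. By (10), $V\le1/r$ for every value of $Y$.

The replacement costs at most $\sum_{|I|\ge2}|\mathrm E_Z\prod_{\alpha\in I}g_\alpha|$. By (11), a term with $|I|=2$ is at most $V/Q$. Also by (11), $\mathrm Eg_\alpha^2g_\beta^2\le V^2+4V/Q$ for $\alpha\ne\beta$. By Cauchy–Schwarz, a term with $|I|\ge3$ is then at most $2^DV\sqrt{V+4/Q}$. So the step costs at most
$$4^D\sqrt{1/r+4/Q}\ \sum_\alpha\mathrm E_YV_\alpha.$$

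Finally, $\mathrm E_YV_\alpha=\mathrm Ef_\alpha^j(Y(\alpha)+Z(\alpha))^2-\mathrm Ef_\alpha^{j+1}(Y(\alpha))^2$. Over all the steps, these quantities telescope to at most 1. ■

The error in Lemma 7 does not depend on $n$. Fix $r$ and $Q$, depending only on $t$ and $\epsilon$, that make it at most $\epsilon$.

**Lemma 8** *For every short regular random map $X$ there is a short regular random affine map $Y$ such that*
$$X+Y+[\nu]^{*r}\approx_{3\epsilon}X^\perp+Y^\perp+[\nu]^{*r}.$$

*Proof.* The common law of the $X(\alpha)$ is that of $\Psi(w_1,\dots,w_R)$ for some jointly distributed $w_j\in\mathcal V$. Here $\Psi$ is a sum of boundedly many values of $P$ on disjoint groups of $K$ arguments. It is affine in each argument.

With independent uniform $u_j\in\mathcal V$, let $z_j=\Psi(u_1,\dots,u_j,w_{j+1},\dots,w_R)$. Then $[z_0]=X^\perp$, and $z_R$ is a sum of $R/K$ copies of $\nu$. For $j<R$ and $\beta\in\mathbb F_2^t$, take a uniform linear map $\Lambda:\mathbb F_2^t\to\mathcal V$ and put
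$$Y_{j,\beta}(\alpha)=\Psi\big(u_1,\dots,u_j,\ w_{j+1}+\Lambda(\alpha+\beta),\ w_{j+2},\dots,w_R\big).$$
This map is affine. Its value at $\beta$ is distributed as $z_j$, and every other value is distributed as $z_{j+1}$. Choose constants with $D/\sqrt{n_0}\le\epsilon$ and $n_jD^2/\sqrt{n_{j+1}}\le\epsilon/R$, and set
$$Y=Z^{*(n_RR/K)}+\sum_{j=0}^{R-1}\sum_\beta Y_{j,\beta}^{*n_j}.$$

Suppose a random map $X'$ has all its values, except possibly one, distributed as $z$. Then
$$X'+[z]^{*n}\approx_{D/\sqrt n}X'^\perp+[z]^{*n}.\tag{12}$$
Indeed, after averaging over $[z]^{*n}$, (10) lets us replace each non-exceptional factor by its mean at cost $1/\sqrt n$.

By Lemma 7, we may replace the copies of $Z$ in $Y$ by $[z_R]^{*n_R}$ at cost $\epsilon$. Now take $j=R-1,\dots,0$ in turn. With $[z_{j+1}]^{*n_{j+1}}$ present, (12) replaces all copies of all the $Y_{j,\beta}$ by $Y_{j,\beta}^\perp$, at total cost $\epsilon/R$. The sum of the new maps contains $[z_j]^{*n_j}$ as an independent summand, so we can continue. At the end, (12) replaces $X$ by $X^\perp$ at cost $\epsilon$. ■

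A *test* is a multiset of injective maps $q$ from $\mathbb F_2^t$ to a finite set $B$, from which $q$ is drawn uniformly. We can now prove the main result of this section.

**Theorem 2** *Fix $t\ge2$, a function $b:\mathbb F_2^t\to\mathbb F_2$, and $\epsilon',\zeta>0$. From a 3SAT formula of size $N$, one can compute polynomially many tests in deterministic time $2^{O(N^\zeta)}$ such that the following hold. Closeness is in total variation.*

- *If the formula is satisfiable, then for one of the tests there is $f:B\to\mathbb F_2$ such that $f\circ q$ is $\epsilon'$-close to $b$ plus a uniform affine function.*
- *Otherwise, for every test and every $f:B\to\mathbb F_2$, the tuple $f\circ q$ is $\epsilon'$-close to $D=2^t$ independent, identically distributed bits.*

*Proof.* Choose $\epsilon$ small in terms of $t$ and $\epsilon'$. This fixes $L$, $r$ and $Q$. Apply Lemma 3 with $\rho=\epsilon/(DL)$. The sizes $m$ and $|\mathcal E|$ are bounded by a polynomial that does not depend on $\kappa$. We can therefore choose $\kappa$ so that an element of $\mathcal V$ has $O(N^\zeta)$ bits.

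Let $X$ be given by Lemma 6, with $z$ the sum of $r$ copies of $\nu$. We make one test for each $\xi_0\in\mathcal E$. Let $X'=X+(b+l)\xi_0$, where $l:\mathbb F_2^t\to\mathbb F_2$ is a uniform affine function. This map is short and regular. Let $Y$ be given by Lemma 8 for $X'$, and put
$$q=X'+Y+[\xi^\circ]^{*L}.$$
Sampling $q$ takes a bounded number of uniform choices from fixed sets of size $2^{O(N^\zeta)}$. So we can list all outcomes in the stated time.

Suppose the formula is satisfiable. Take $x$ from Lemma 3, and take $\xi_0$ with $x(\xi_0)=1$. Since $X$ and $Y$ are affine, $x\circ(X'+Y)$ is exactly $b$ plus a uniform affine function. The noise changes it with probability at most $DL\rho=\epsilon$.

Suppose the formula is unsatisfiable. Lemmas 6 and 8 give
$$q\approx_\epsilon q+[\nu]^{*r}\approx_{3\epsilon}q^\perp+[\nu]^{*r}.$$
The last map has independent, identically distributed values. Taking the $f_\alpha$ to be indicator functions, each of the $2^D$ answer patterns has probability within $4\epsilon$ of its probability under that map.

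It remains to make $q$ injective. Replace $q(\alpha)$ by $(q(\alpha),j_\alpha)$, where the $j_\alpha$ are distinct random labels from a set of size $\lceil D^2/\epsilon\rceil$. Let $B$ be the set of pairs that occur. The labels are $\epsilon$-close to independent ones. For independent labels, the argument above applies to the indicator functions averaged over the label. In the satisfiable case, $f$ ignores the label. ■

## 6 Hardness for (2-CSP$_\delta$)

We turn a test into an instance in the manner of [7, 18]. The customers are the elements of $B$. Each map $q$ is an item, liked by the $D$ customers in its image. We duplicate all items equally so that $k=\delta n$ is an integer.

**Lemma 9** *Let $\delta\le1/8$ be rational. Apply Theorem 2 with $\frac1{4\delta}<D\le\frac1{2\delta}$, $b=0$ and $\epsilon'=\delta^2$. If the formula is satisfiable, some instance has a disjoint solution of value at least $2kD(1-\delta)$. Otherwise, every joint solution of every instance has value at most $kD\big(1+4\sqrt{\delta\ln(1/\delta)}+6\delta\big)$.*

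*Proof.* In the satisfiable case, partition $B$ according to $f$. Each of the two constant patterns occurs for a fraction at least $\frac1{2D}-\delta^2\ge\delta(1-\delta)$ of the items. Put up to $k$ items of each kind in the corresponding catalog, and fill the catalogs disjointly.

In the other case, fix $y\in\{\pm1\}^B$, and let $a_q$ be the average of $y$ over the image of $q$. Let $\mu$ be the common mean of the independent signs given by Theorem 2. Hoeffding's inequality gives
$$\Pr\Big[|a_q-\mu|>4\sqrt{\delta\ln(1/\delta)}\Big]\le2\delta^2+\epsilon'=3\delta^2.$$
Over any $k$ items, the sum of $|a_q-\mu|$ is therefore at most $k\big(4\sqrt{\delta\ln(1/\delta)}+6\delta\big)$. By (4), the value equals
$$kD+\frac D2\sum_{A_1}(a_q-\mu)-\frac D2\sum_{A_2}(a_q-\mu),$$
and the bound follows. ■

**Lemma 10** *Let $\delta=1/2$. Apply Theorem 2 with $t=2$ and $b(\alpha)=\alpha_1\alpha_2$. If the formula is satisfiable, some instance has a disjoint solution of value at least $(3-6\epsilon')n$. Otherwise, every joint solution of every instance has value at most $(2.8283+4\epsilon')n$.*

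*Proof.* Let $J_q$ count the customers of $q$ that lie in $B_1$. In the satisfiable case, $J_q$ takes each of the values 3 and 1 with probability at least $\frac12-\epsilon'$. This gives the first claim.

For any $m\in\{0,\dots,4\}$, the value of a solution is
$$2n+\sum_{A_1}(J_q-m)+\sum_{A_2}(m-J_q)\le2n+\sum_q|J_q-m|.$$
In the unsatisfiable case, $J_q$ is $\epsilon'$-close to a binomial variable $J$ with parameters $4$ and $p$. By symmetry, assume $p\le1/2$.

- For $p\le0.2$, we have $\mathrm E|J|=4p\le0.8$.
- For $0.2\le p\le0.386$, the function $\mathrm E|J-1|=4p-1+2(1-p)^4$ is convex and is below $0.8283$ at both ends.
- For $0.386\le p\le0.5$, the function $\mathrm E|J-2|=2-4p+8p^3-4p^4$ is decreasing and is below $0.8274$ at $p=0.386$. ■

For $\delta\le1/8$, the ratio of the two values in Lemma 9 is less than $\frac12+4\sqrt{\delta\ln(1/\delta)}$. For $1/8<\delta\le1/2$, that expression exceeds 1. The ratio in Lemma 10 is less than $0.943$ when $\epsilon'$ is small. An algorithm with either guarantee, run on all the instances, would thus decide 3SAT in randomized time $2^{O(N^\zeta)}$ for every $\zeta>0$. This proves:

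**Theorem 3** *Assume (1), and fix a rational $\delta\in(0,1/2]$. Neither (2-CSP$_\delta$) nor Disjoint (2-CSP$_\delta$) can be approximated within $\frac12+4\sqrt{\delta\ln(1/\delta)}$ in randomized polynomial time. For $\delta=1/2$, neither can be approximated within $0.943$.*

## References

[1] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn and D. Ron, "Testing Reed–Muller codes," *IEEE Trans. Inform. Theory*, 51 (2005).

[2] V. Asodi and S. Safra, "On the complexity of the catalog-segmentation problem," *Manuscript*, 2001, as cited in [20].

[3] P. Austrin and S. Khot, "A simple deterministic reduction for the gap minimum distance of code problem," *IEEE Trans. Inform. Theory*, 60 (2014).

[4] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman, "Optimal testing of Reed–Muller codes," *FOCS*, 2010.

[5] S. O. Chan, "Approximation resistance from pairwise-independent subgroups," *Journal of the ACM*, 63 (2016).

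[6] Y. Dodis, V. Guruswami and S. Khanna, "The 2-catalog segmentation problem," *SODA*, 1999.

[7] U. Feige, "Relations between average case complexity and approximation complexity," *STOC*, 2002.

[8] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM*, 42 (1995).

[9] L. Golowich, "From Grassmannian to simplicial high-dimensional expanders," *FOCS*, 2023.

[10] W. T. Gowers, "A new proof of Szemerédi's theorem," *Geom. Funct. Anal.*, 11 (2001).

[11] I. M. Hair and A. Sahai, "Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms," arXiv:2604.01451, 2026.

[12] S. Khot, "Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique," *SIAM J. Computing*, 36 (2006).

[13] S. Khot and R. Saket, "Hardness of bipartite expansion," *ESA*, 2016.

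[14] G. Kindler, A. Kolla and L. Trevisan, "Approximation of non-Boolean 2CSP," *SODA*, 2016.

[15] J. Kleinberg, C. Papadimitriou and P. Raghavan, "Segmentation problems," *STOC*, 1998.

[16] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, 39 (1992).

[17] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, 19 (2010).

[18] R. Saket, "Quasi-random PCP and hardness of 2-catalog segmentation," *FSTTCS*, 2010, pp. 447–458.

[19] A. Samorodnitsky and L. Trevisan, "Gowers uniformity, influence of variables, and PCPs," *STOC*, 2006.

[20] D. Xu, Y. Ye and J. Zhang, "A note on approximating the 2-catalog segmentation problem," *Manuscript*, 2002.

[21] D. Xu, Y. Ye and J. Zhang, "Approximating the 2-catalog segmentation problem using semidefinite programming relaxations," *Optimization Methods and Software*, 18 (2003).

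[22] Z. Xu, D. Du and D. Xu, "Improved approximation algorithms for the max-bisection and the disjoint 2-catalog segmentation problems," *J. Combinatorial Optimization*, 27 (2014).
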